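# The maximum bias of minimum S-divergence estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum $S$-divergence estimators with a common $\alpha$ share one influence function, whatever the second tuning parameter $\lambda$, yet they react very differently to outliers. We determine their maximum asymptotic bias under $\epsilon$-contamination for $0\le\alpha<1$ and $-1/(1-\alpha)<\lambda<0$. For any model with sufficiently integrable densities, a duality theorem says exactly which parameter values contamination can produce. Put $q=1/\{|\lambda|(1-\alpha)\}$. For small $\epsilon$, under $L^q$ smoothness and separation conditions, the maximum bias is comparable to $\epsilon$ times the $q$th power mean of the largest $\epsilon$-fraction of values of the uncentred influence function, in the worst direction. The comparison constants are free of the dimension, and we also identify the leading term.

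In normal linear regression with known error scale and known Gaussian design law, the members of this range with $\alpha>0$ have bias of order $\epsilon\sqrt{\log(1/\epsilon)}$. Every fixed power divergence or density power divergence estimator has bias of larger order. For a normal mean with known covariance, the minimum Hellinger distance functional has bias asymptotic to $\epsilon\sqrt{2\log(1/\epsilon)}$ in every dimension. As the dimension grows, no uniformly locally linear, Fisher consistent functional with efficiency bounded away from zero has a smaller leading term.

*Keywords:* influence function; maximum bias; minimum Hellinger distance; robust regression; $S$-divergence

## 1. Introduction

Density-based minimum divergence estimators have long been hard to assess with the usual tools of robustness. The minimum Hellinger distance estimator of Beran [2] resists outliers although its influence function is that of the maximum likelihood estimator. Lindsay [14] found the same behaviour in many minimum disparity estimators, among them members of the power divergence (PD) family [4].

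Ghosh *et al.* [9] embedded the PD family and the density power divergence (DPD) family [1] in the two-parameter family of $S$-divergences. They reported two findings. The influence function ignores the parameter $\lambda$, although $\lambda$ strongly affects stability. In their simulations, the best estimator was often neither a PD nor a DPD estimator. They proposed a second order influence analysis to address the first finding. The second remained empirical.

The classical criterion for such comparisons is Huber's maximum bias over a contamination neighbourhood [12]. It is well understood for many M-estimators and regression estimators [10,15,20]. For minimum $S$-divergence estimators, the global results in the literature mainly concern breakdown points [9,16,17,19]. For the Hellinger distance, the argument of Donoho and Liu [7] adds an upper bound of order $\sqrt\epsilon$. We know of no published determination of the maximum bias for $\lambda<0$ in general models.

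Our results are the following. Unless stated otherwise, they concern $0\le\alpha<1$ and $-1/(1-\alpha)<\lambda<0$.

1. Under an integrability condition alone, we characterize the values that the functional can take at any contamination level.
2. In smooth, well separated models, the maximum bias for small $\epsilon$ is a tail norm of the ordinary first order influence function. The parameter $\alpha$ chooses the function, and $\lambda$ chooses the norm. We obtain the leading term with a relative error bound.
3. In exponential families with sub-exponential standardized sufficient statistics, the bias bounds for minimum PD functionals do not involve the dimension. For multivariate normal location and covariance, the bias is asymptotic to $\sqrt2\,\epsilon\log(1/\epsilon)$ in the Fisher norm.
4. In regression with known Gaussian design law and known error density, estimators outside the PD and DPD families improve on both by an unbounded factor. The factor is logarithmic for normal errors. For a compactly supported error law, where the relevant PD members are those with $-1<\lambda<0$, it is polynomial.
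5. We extend the dimension effect that He and Simpson [10] found for locally linear functionals from infinitesimal to positive $\epsilon$. In the limit of high dimension, the minimum Hellinger distance functional of a normal mean attains our lower bound, including the leading constant.

Several ingredients have precedents. Our expansion of the functional follows Beran's expansion in $\sqrt g$ [2] and uses Lindsay's residual adjustment function [14]. The tail norm is a standard quantity of interpolation theory [11]. Its case $q=1$ underlies the notion of resilience [18,21]. The rates $\epsilon\sqrt{\log(1/\epsilon)}$ and $\epsilon\log(1/\epsilon)$ are familiar from quite different estimators [6]. Depth and total variation methods achieve bias of order $\epsilon$ in every dimension [3,8,10], and they lie outside the class in item 5.

Section 2 fixes the notation and Section 3 gives the exact characterization. Section 4 contains the main theorem, which is applied to exponential families in Section 5 and to regression in Section 6. Section 7 gives the lower bound, and Section 8 concludes. Proofs are collected in the Appendix.

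We write $L=\log(1/\epsilon)$. The symbol $|\cdot|$ is the Euclidean norm, and $v$ always denotes a unit vector. Tuning parameters stay fixed as $\epsilon\to0$.

## 2. The $S$-divergence family and the maximum bias

### 2.1. The minimum $S$-divergence functional

Densities are taken with respect to a $\sigma$-finite measure $\mu$. For $\alpha\in[0,1]$ and $\lambda\in\mathbb R$, let $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. The $S$-divergence [9] is

$$S(g,f)=\frac1A\int f^{1+\alpha}-\frac{1+\alpha}{AB}\int f^Bg^A+\frac1B\int g^{1+\alpha},$$

with limits taken when $AB=0$. The PD family is the case $\alpha=0$, and the DPD family is the case $A=1$. Our main range of tuning parameters is

$$0<A<1,\qquad\text{where we put}\quad q=\frac1{1-A}=\frac1{|\lambda|(1-\alpha)}. \tag{1}$$

It contains the Hellinger distance and the $S$-Hellinger distances with $\alpha<1$. The exponents $q$ and $1/A$ are conjugate, and $Bq=1+\alpha q$.

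Let $\{f_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$ be a model. We take the true parameter to be $0$, write $f=f_0$, and use $E$ and $P$ for expectation and probability under $f$. In the range (1) we assume throughout that

$$\int f_\theta^{1+\alpha q}<\infty\quad\text{for all }\theta. \tag{2}$$

This is automatic when $\alpha=0$ or the densities are bounded.

Dividing $S(g,f_\theta)$ by $1+\alpha$ and dropping the term free of $\theta$ gives the criterion

$$Q(g,\theta)=\frac1{A(1+\alpha)}\int f_\theta^{1+\alpha}-\frac1{AB}\int f_\theta^Bg^A .$$

Put $D(\theta)=S(f,f_\theta)/(1+\alpha)$, $a_\theta=f_\theta^B/B$ and $e_g=(g^A-f^A)/A$. Then

$$Q(g,\theta)-Q(g,0)=D(\theta)-\int e_g\,(a_\theta-a_0). \tag{3}$$

When the model has a score function $u$ at $0$, let

$$J=\int uu^Tf^{1+\alpha},\qquad \psi=J^{-1}uf^\alpha,\qquad K(\delta)=\frac{(1+\delta)^A-1}{A}.$$

The influence function at the model is $\mathrm{IF}=\psi-E\psi$ [9, Theorem 4.2]. We call $\psi$ the *uncentred influence function*. It does not involve $\lambda$.

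### 2.2. The maximum bias

In the range (1), for $0<\epsilon<1$, define

$$\mathcal G_\epsilon=\Big\{g:\ g\ge(1-\epsilon)f,\ \int g\le1\Big\}.$$

The members of mass one are the contaminated densities $(1-\epsilon)f+\epsilon h$. Missing mass represents contamination singular to $\mu$, such as a point mass in a continuous model. The criterion does not see such mass: by Hölder's inequality, mass added on a set $W$ changes $\int f_\theta^Bg^A$ by at most $\|f_\theta^B1_W\|_q$, which tends to zero with $\mu(W)$.

Let $\mathcal T_\epsilon$ be the set of all global minimizers of $Q(g,\cdot)$, as $g$ ranges over $\mathcal G_\epsilon$. The *maximum bias* is

$$b(\epsilon)=\sup\{|\theta|:\theta\in\mathcal T_\epsilon\}.$$

We set $b(\epsilon)=\infty$ if some $g$ has no minimizer. Outside the range (1), and for general functionals, $b(\epsilon)$ is defined in the same way using only densities of mass one. All lower bounds in Sections 4–7 are obtained with densities of mass one.

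## 3. An exact description of the attainable values

The criterion is affine in $g^A$, and the set $\{g^A:g\in\mathcal G_\epsilon\}$ is convex. Its support function can be computed explicitly.

**Lemma 3.1.** *Assume* (1). *For $h\in L^q(\mu)$, let $\sigma_\epsilon(h)=\sup_{g\in\mathcal G_\epsilon}\int hg^A$. If $h\le0$ almost everywhere, the supremum is attained at $(1-\epsilon)f$. Otherwise it is attained at*

$$g=\max\{(1-\epsilon)f,\ (h_+/c)^q\}, \tag{4}$$

*where $c>0$ is chosen so that $\int g=1$.*

**Theorem 3.2.** *Assume* (1) *and* (2), *and let $0<\epsilon<1$. Then $\theta\in\mathcal T_\epsilon$ if and only if*

$$\sigma_\epsilon\Big(f_\theta^B-\sum_j\pi_jf_{t_j}^B\Big)\ \ge\ \frac B{1+\alpha}\Big(\int f_\theta^{1+\alpha}-\sum_j\pi_j\int f_{t_j}^{1+\alpha}\Big) \tag{5}$$

*for all finite sets $\{t_j\}\subseteq\Theta$ and all probability weights $\pi_j$.*

The theorem needs no differentiability and holds at every contamination level. It has the following exact consequence.

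**Corollary 3.3.** *For the model $N(\theta,I_p)$, with $\alpha=0$ and $-1<\lambda<0$, the whole curve $b(\epsilon)$, $0<\epsilon<1$, is the same for all $p\ge1$.*

## 4. Maximum bias and the influence function

### 4.1. Tail means

Assume (1). For $Y\in L^q(P)$, let $Y^*(s)$, $0<s<1$, be the decreasing rearrangement of $|Y|$. Define

$$m_{q,\epsilon}(Y)=\Big(\frac1\epsilon\int_0^\epsilon Y^*(s)^q\,ds\Big)^{1/q},\qquad N_\epsilon(Y)=\sup\big\{E[K(\delta)Y]:\ \delta\ge-\epsilon,\ E\delta\le0\big\}.$$

Thus $m_{q,\epsilon}(Y)$ is the $q$th power mean of the largest $\epsilon$-fraction of the values of $|Y|$. If $P(Y>0)>0$, then Lemma 3.1 with $h=Yf^{1-A}$ shows that the supremum in $N_\epsilon$ is attained at

$$1+\delta=\max\{1-\epsilon,\ (Y_+/c)^q\},\qquad E\delta=0. \tag{6}$$

Hence $N_\epsilon(Y)$ is computed from the law of $Y$ by solving one scalar equation.

**Lemma 4.1.** *For $\epsilon\le1/2$,*

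$$\frac{\epsilon}{16}\,m_{q,\epsilon}(Y)\le\max\{N_\epsilon(Y),N_\epsilon(-Y)\}\le\frac{5\epsilon}A\,m_{q,\epsilon}(Y).$$

### 4.2. The main theorem

We impose the following conditions, for constants $\rho>0$ and $M\ge1$ such that $U=\{|\theta|\le\rho\}\subseteq\Theta$.

**(R1)** The map $\theta\mapsto a_\theta$ is continuously differentiable from $U$ into $L^q(\mu)$, with $\nabla a_0=uf^B$ and $Eu=0$. For $\theta\in U$ and all $v$,
$$\|v^T\nabla a_\theta\|_q\le M,\qquad\|v^T(\nabla a_\theta-\nabla a_0)\|_q\le M|\theta|.$$

**(R2)** On $U$, the function $D$ is differentiable, $|\nabla D(\theta)-J\theta|\le M|\theta|^2$, and $D(\theta)\ge|\theta|^2/M$.

**(R3)** For $\theta\notin U$, we have $D(\theta)>0$ and $\|a_\theta-a_0\|_q\le MD(\theta)$.

These conditions involve only one direction at a time. They can therefore hold with the same constants in every dimension, as they do in Sections 5 and 6.1.

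**Theorem 4.2.** *Assume* (1), (2) *and* (R1)–(R3). *There are $\epsilon_0,C>0$, depending only on $A$, $\rho$ and $M$, such that the following hold for $\epsilon\le\epsilon_0$.*

(a) *If $g\ge0$ and $\|g-f\|_1\le2\epsilon$, then $Q(g,\cdot)$ has a global minimizer. Every global minimizer $\hat\theta$ satisfies*

$$|\hat\theta-\beta(g)|\le C\epsilon^A|\beta(g)|,\qquad\text{where}\quad\beta(g)=E\big[K(g/f-1)\,\psi\big].$$

(b) *With $\Gamma(\epsilon)=\sup_vN_\epsilon(v^T\psi)$, we have $|b(\epsilon)-\Gamma(\epsilon)|\le C\epsilon^A\,\Gamma(\epsilon)$.*

(c) *Consequently,*

$$\frac{\epsilon}{32}\,\sup_vm_{q,\epsilon}(v^T\psi)\ \le\ b(\epsilon)\ \le\ \frac{10\,\epsilon}A\,\sup_vm_{q,\epsilon}(v^T\psi).$$

The customary summary of an influence function is its supremum. This corresponds to $q=\infty$, that is, to the DPD boundary $A=1$. For $\lambda<0$, the relevant summary is its distribution under the model, since very large values matter little when they are rare enough.

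For light tails the leading term is simple. Let

$$y(s)=\sup_v\ \sup\{t:P(v^T\psi\ge t)\ge s\}$$

be the largest upper $s$-quantile of a projection of $\psi$.

**Corollary 4.3.** *Under the assumptions of Theorem* 4.2, *suppose that $y(s)\sim\ell(s)$ as $s\to0$, where $\ell$ is slowly varying and tends to infinity. Then*

$$b(\epsilon)\sim\epsilon\,\ell(\epsilon).$$

*The convergence is uniform over any collection of models with common $\rho$ and $M$ on which $y(s)/\ell(s)\to1$ uniformly.*

**Remark 4.1.** In a discrete model contaminated at the point $z$,

$$\beta(g)=f(z)\big\{K(\epsilon/f(z)-\epsilon)-K(-\epsilon)\big\}\psi(z)+K(-\epsilon)E\psi .$$

For $\epsilon\ll f(z)$ this is close to $\epsilon\,\mathrm{IF}(z)$. For $\epsilon\gg f(z)$, the coefficient of $\psi(z)$ is about $\epsilon^Af(z)^{1-A}/A$. The power series of that coefficient in $\epsilon$ diverges beyond $f(z)/(1-f(z))$, which is about $0.005$ in the Poisson example of [9, Section 6]. Theorem 4.2(a) covers both regimes, uniformly in $z$.

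### 4.3. The estimator computed from a sample

Under the assumptions of Theorem 4.2, let $g\in\mathcal G_\epsilon$ be a density, with $\epsilon<\epsilon_0$. Suppose that $\hat g_n\to g$ in $L^1$. Kernel estimators with suitable bandwidths have this property for every Lebesgue density [5]. By (3) and Hölder's inequality, the criterion converges uniformly on $U$, and the proof of Theorem 4.2 confines its minimizers to $U$. Every limit point of the estimator therefore minimizes $Q(g,\cdot)$.

In discrete models one can also let $\epsilon$ shrink with $n$.

**Proposition 4.4.** *Let $\mu$ be counting measure, let the assumptions of Theorem* 4.2 *hold, and suppose that $\sum|\psi|f^{\min(1/2,\,1-A)}<\infty$. Let $\epsilon_n\to0$. Let $\hat\theta_n$ minimize $Q(d_n,\cdot)$, where $d_n$ denotes the relative frequencies of $n$ independent observations from a density $g_n\in\mathcal G_{\epsilon_n}$. Then*

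$$\hat\theta_n=\beta(g_n)+o_P(|\beta(g_n)|)+O_P(n^{-1/2}).$$

## 5. Exponential families: Bias free of the dimension

Consider $f_\theta=f\exp\{\theta^Tu-\Lambda(\theta)\}$ on its natural parameter space. Standardize so that $Eu=0$ and $Euu^T=I_p$. Then $|\theta|$ is the Fisher norm at the true distribution.

**Theorem 5.1.** *Let $\alpha=0$ and $-1<\lambda<0$. Suppose that $E\exp(|v^Tu|/H)\le2$ for all $v$. Then* (R1)–(R3) *hold with constants depending only on $H$ and $\lambda$, and Theorem* 4.2 *applies with $\psi=u$. In particular, $b(\epsilon)\le C\epsilon L$ for $\epsilon\le\epsilon_0$, where $C$ and $\epsilon_0$ depend only on $H$ and $\lambda$.*

**Corollary 5.2.** *Let $\alpha=0$ and $-1<\lambda<0$. As $\epsilon\to0$:*

(a) *for $N(\theta,I_p)$, we have $b(\epsilon)\sim\epsilon\sqrt{2L}$, uniformly in $p$;*

(b) *for the multivariate normal with unknown mean and covariance, $b(\epsilon)\sim\sqrt2\,\epsilon L$, uniformly in the dimension;*

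(c) *for a fixed Poisson distribution, the maximum bias of the estimated mean is asymptotic to $\epsilon L/\log L$.*

In (b), if the true law is $N(0,I)$, the law $N(m,\Sigma)$ has

$$|\theta|^2=|\Sigma^{-1}m|^2+\tfrac12\|\Sigma^{-1}-I\|_F^2.$$

The covariance error is thus controlled in the Frobenius norm, with no dimension factor. At $\lambda=-1/2$ this is the functional of Tamura and Boos [19], who gave a dimension-free bound on its breakdown point.

## 6. Regression: Estimators outside the PD and DPD families

Let $y=x^T\theta+\text{error}$, where $x$ has a known law $\nu$ and the error is independent of $x$ with a known density $k$. Take $\mu=\nu\times\text{Lebesgue}$, so that $f_\theta(x,y)=k(y-x^T\theta)$. Contamination may affect both $x$ and $y$.

For $\alpha>0$ the divergence depends on $\mu$. With our choice, the weight $f^\alpha$ acts on the residual only, and the DPD member is the usual regression estimator maximizing $\sum_ik^\alpha(y_i-x_i^T\theta)$.

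### 6.1. Gaussian design

We consider two error laws: the standard normal density $\phi$, and the compactly supported density $k_4(y)\propto(1-y^2)_+^4$.

**Theorem 6.1.** *Let $\nu=N(0,I_p)$. The following hold as $\epsilon\to0$, uniformly in $p$, with constants $c>0$ depending on the tuning parameters.*

(a) *Let $0<A<1$. Suppose that $k=\phi$ and $\alpha>0$, or that $k=k_4$ and $\alpha\ge1/2$. Then*

$$b(\epsilon)\sim\gamma\,\epsilon\sqrt{2L},\qquad\gamma=\frac{\sup|k'|k^{\alpha-1}}{\int (k')^2k^{\alpha-1}} .$$

*For $k=\phi$, we have $\gamma=(1+\alpha)^{3/2}/\sqrt{e\alpha}$.*

(b) *(PD family.) Let $\alpha=0$. If $k=\phi$, then $b(\epsilon)\ge c\,\epsilon L$ for every $\lambda\in\mathbb R$, and $b(\epsilon)\sim\epsilon L$ for $-1<\lambda<0$. If $k=k_4$, then $b(\epsilon)\ge c\,\epsilon^{4/5}$ for $-1<\lambda<0$.*

(c) *(DPD family.) Let $A=1$ and $0<\alpha\le1$. For both error laws, $b(\epsilon)\ge c\sqrt\epsilon$.*

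For $k_4$ and $\lambda\notin(-1,0)$, the PD between any two distinct members of the model is infinite, which is why those values are omitted. Part (c) is an instance of the known square root behaviour of residual-based estimators [15,20]. We include its short proof for completeness.

The theorem gives a precise sense in which the larger family of [9] is needed. For normal errors, $\psi$ is proportional to $x\,y\,e^{-\alpha y^2/2}$. A positive $\alpha$ bounds the factor in $y$ but does nothing about leverage. A negative $\lambda$ discounts leverage points because they are rare under the model. Each boundary family uses only one of these two protections.

### 6.2. Heavy-tailed design

When $\psi\notin L^q(P)$, Theorem 4.2 does not apply. The same method still works if $\psi$ is replaced by a finite difference, and the exponent of $\epsilon$ then varies continuously with $\lambda$.

**Theorem 6.2.** *Let $p=1$, $k=\phi$, $\alpha>0$ and $0<A<1$. Suppose that $\nu(|x|>t)\asymp t^{-\tau}$ for $t\ge1$, where $\tau>2$. As $\epsilon\to0$,*

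$$b(\epsilon)\asymp\begin{cases}\epsilon^{\,1-1/\tau},&q<\tau,\\[2pt] \epsilon^{\,(q-1)/(2q-\tau)},&q>\tau.\end{cases}$$

For fixed $\alpha$, all these functionals have the same influence function. Their bias exponents fill the interval $(1/2,\,1-1/\tau]$ and approach $1/2$ as $\lambda\uparrow0$. The best exponent is reached once $|\lambda|>1/\{\tau(1-\alpha)\}$.

## 7. A lower bound for locally linear functionals

It is natural to ask whether another influence function could remove the factor $\sqrt L$. We consider all functionals that are described by their influence function as long as every Pearson residual is small.

**Definition 7.1.** Let $\omega:(0,1)\to[0,\infty]$ satisfy $\omega(\eta)\to0$ as $\eta\to0$. A functional $T$ is *$\omega$-linear* at $f$ if there is an integrable function $\mathrm{IF}$ of mean zero such that

$$\big|T\big(f(1+\delta)\big)-E[\delta\,\mathrm{IF}]\big|\le\omega(\eta)\,\sup_vE\big[|\delta|\,(1+|v^T\mathrm{IF}|)\big]$$

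whenever $E\delta=0$ and $|\delta|\le\eta$. A sequence of functionals is *uniformly locally linear* if all its members are $\omega$-linear with the same $\omega$.

Let $z_p(s)$ be the upper $s$-quantile of the first coordinate of a uniformly distributed unit vector in $\mathbb R^p$.

**Theorem 7.2.** (a) *Under the assumptions of Theorem* 4.2, *the minimum $S$-divergence functional is $\omega$-linear, with $\omega$ depending only on $A$, $\rho$ and $M$.*

(b) *Let $T$ be any $\omega$-linear functional, with $p\ge2$. If $\omega(\eta)<1/4$ and $\epsilon<\eta^2/2$, its maximum bias satisfies*

$$b(\epsilon)\ge\epsilon\Big\{\frac{1-4\omega(\eta)}{1+\eta}\;z_p(\epsilon/\eta^2)\;E|\mathrm{IF}|-2\omega(\eta)\Big\}.$$

For fixed $p$ and $\epsilon\to0$, part (b) gives a slope of at least $E|\mathrm{IF}|$, typically of order $\sqrt p$. This is the effect found in [10]. Taking the limits in the other order gives the next result. Its first hypothesis is the differential form of Fisher consistency, and its second keeps the efficiency away from zero.

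**Corollary 7.3.** *Let $T_p$, $p\ge2$, be uniformly locally linear, with $E[\mathrm{IF}\,u^T]=I_p$ and $E|\mathrm{IF}|^2\le C_0p$. Let $b_p$ be the maximum bias of $T_p$, and put*

$$R=\liminf_{\epsilon\to0}\ \liminf_{p\to\infty}\ \frac{b_p(\epsilon)}{\epsilon\sqrt{2L}} .$$

(a) *For $N(\theta,I_p)$, we have $R\ge1$. Equality holds for every minimum PD functional with $-1<\lambda<0$.*

(b) *For regression with $\nu=N(0,I_p)$ and $k=\phi$, we have $R\ge1/(3\sqrt{C_0})$. The functionals of Theorem* 6.1(a) *therefore have the optimal order in this class.*

In (a), the functionals attaining the bound have the efficient influence function. Within this class and in this limit, giving up efficiency cannot reduce the leading term of the maximum bias.

## 8. Concluding remarks

For $0<A<1$ and smooth, well separated models, the first order influence function determines the leading term of the maximum bias, provided it is measured in the norm selected by $\lambda$. This explains the discrepancy observed in [9,14] without an expansion of higher order. It also identifies models in which both tuning parameters are needed to obtain the best order of bias.

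Apart from Proposition 4.4, our results concern asymptotic bias. They do not bound the sample size needed by a kernel-based implementation, which may grow quickly with the dimension. The regression results assume that the design law and the error density are known. For $A\le0$ and $A\ge1$ we have proved only the lower bounds of Theorem 6.1. A complete rule for choosing $\lambda$ would also have to weigh the bias found here against the finite-sample inlier effect.

## Appendix: Proofs

### A.1. Results of Section 3

*Proof of Lemma 3.1.* The case $h\le0$ is clear. Otherwise, the integral of (4) is continuous in $c$ and decreases from $\infty$ to $1-\epsilon$, so a suitable $c$ exists. At each point, (4) maximizes $ht^A-Act$ over $t\ge(1-\epsilon)f$. Hence every $\tilde g\in\mathcal G_\epsilon$ satisfies

$$\int h\tilde g^A\le\int hg^A+Ac\Big(\int\tilde g-1\Big)\le\int hg^A.\qquad\square$$

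*Proof of Theorem 3.2.* The set

$$\mathcal E=\{g^A:g\in\mathcal G_\epsilon\}=\{e:\ e\ge(1-\epsilon)^Af^A,\ \|e\|_{1/A}\le1\}$$

is closed, bounded and convex in the reflexive space $L^{1/A}(\mu)$. It is therefore weakly compact. By (2), each function

$$l_t(e)=\int(f_\theta^B-f_t^B)\,e-\frac B{1+\alpha}\int(f_\theta^{1+\alpha}-f_t^{1+\alpha})$$

is affine and weakly continuous. Moreover, $\theta\in\mathcal T_\epsilon$ exactly when some $e\in\mathcal E$ has $l_t(e)\ge0$ for all $t$. Averaging these inequalities gives (5).

Conversely, suppose that no such $e$ exists. By compactness, none exists for some finite set $t_1,\dots,t_m$. The image of $\mathcal E$ under $(l_{t_1},\dots,l_{t_m})$ is then a compact convex set disjoint from $[0,\infty)^m$. Strict separation yields probability weights with $\max_{\mathcal E}\sum_j\pi_jl_{t_j}<0$, which violates (5). $\square$

*Proof of Corollary 3.3.* The map $\theta\mapsto\int g^Af_\theta^B$ is a convolution of functions in conjugate Lebesgue spaces. It is positive and continuous and vanishes at infinity, so minimizers of $Q$ exist.

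Let $\phi_{p-1}$ be the standard normal density of $(x_2,\dots,x_p)$. For $g=g_1(x_1)\phi_{p-1}$ the convolution factorizes, and the minimizers are $(\theta_1,0,\dots,0)$ with $\theta_1$ a minimizer for $g_1$. So the bias in dimension $p$ is at least that in dimension one.

Conversely, let $\theta\in\mathcal T_\epsilon$, and rotate it onto the first axis. Apply (5) with all $t_j$ on that axis. The argument of $\sigma_\epsilon$ has the form $h_1(x_1)\phi_{p-1}^B$. Since $Bq=1$, the maximizer in Lemma 3.1 is the one-dimensional maximizer for $h_1$, multiplied by $\phi_{p-1}$. Since $A+B=1$, the two values of $\sigma_\epsilon$ agree. Thus (5) holds in dimension one, and $|\theta|$ is attainable there. $\square$

### A.2. Results of Section 4

Write $\delta=h-\epsilon$, where $h\ge0$ and $Eh\le\epsilon$. Put $K_\epsilon(h)=K(h-\epsilon)-K(-\epsilon)$. For $\epsilon\le1/2$, concavity and subadditivity of $t^A$ give $|K(-\epsilon)|\le2\epsilon$ and

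$$\tfrac12\min(h,h^A)\le h(1+h)^{A-1}\le K_\epsilon(h)\le\min\Big(\frac h{1-\epsilon},\frac{h^A}A\Big). \tag{7}$$

*Proof of Lemma 4.1.* Let $0<\eta\le1$ and $t=Y^*(\eta\epsilon)$. Then $t\le m_{q,\eta\epsilon}(Y)$ and $P(|Y|>t)\le\eta\epsilon$. On $\{|Y|\le t\}$ use the first upper bound in (7). On the complement use the second, together with Hölder's inequality. This gives

$$N_\epsilon(\pm Y)\le\epsilon\,m_{q,\eta\epsilon}(Y)\Big(\frac1{1-\epsilon}+\frac{\eta^{1/q}}A\Big)+2\epsilon|EY|. \tag{8}$$

Taking $\eta=1$ and using $E|Y|\le m_{q,\epsilon}(Y)$ proves the upper bound.

For the lower bound, write $m=m_{q,\epsilon}(Y)>0$ and $\bar N=\max\{N_\epsilon(Y),N_\epsilon(-Y)\}$. Comparing an admissible $h$ with $h=0$ gives $|E[K_\epsilon(h)Y]|\le2\bar N$. Applying this to $h1_{\{Y>0\}}$ and to $h1_{\{Y<0\}}$ gives

$$E[K_\epsilon(h)|Y|]\le4\bar N.$$

Choose $0\le\chi\le1$ with $E\chi=\epsilon$ and $E[\chi|Y|^q]=\epsilon m^q$. The function $h=\frac12\chi\{1+(|Y|/m)^q\}$ has mean $\epsilon$. Since $qA=q-1$, (7) gives $K_\epsilon(h)\ge\frac14\chi(|Y|/m)^{q-1}$. Hence $4\bar N\ge\epsilon m/4$. $\square$

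*Proof of Theorem 4.2.* Since $|g^A-f^A|\le|g-f|^A$, we have

$$\zeta:=\|e_g\|_{1/A}\le(2\epsilon)^A/A.$$

If $M\zeta<1$, then (3) and (R3) show that every $\theta\notin U$ is strictly worse than $0$. By continuity a minimizer $\hat\theta$ exists in $U$. By (R1) and (R2), it satisfies $|\hat\theta|^2/M\le M\zeta|\hat\theta|$. Thus $|\hat\theta|\le M^2\zeta<\rho$ for small $\epsilon$, and $\hat\theta$ is a stationary point:

$$\nabla D(\hat\theta)=\int e_g\nabla a_{\hat\theta}.$$

Now $\int e_g\nabla a_0=J\beta(g)$, and (R2) implies $\|J^{-1}\|\le M$. Therefore

$$|\hat\theta-\beta(g)|\le M^2(|\hat\theta|+\zeta)|\hat\theta|\le M^2(M^2+1)\,\zeta\,|\hat\theta|.$$

Once the last coefficient of $|\hat\theta|$ is at most $1/2$, we have $|\hat\theta|\le2|\beta(g)|$, and (a) follows.

Every $g\in\mathcal G_\epsilon$ has $\|g-f\|_1\le2\epsilon$, and $\sup_{\mathcal G_\epsilon}|\beta(g)|=\Gamma(\epsilon)$. This proves (b). Since $Eu=0$ and $J$ is nonsingular, each $v^T\psi$ is positive with positive probability. So by (6), densities of mass one suffice in this supremum. Part (c) follows from (b) and Lemma 4.1. $\square$

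We record for later use that

$$\|v^T\psi\|_{L^q(P)}=\|v^TJ^{-1}\nabla a_0\|_{L^q(\mu)}\le M^2,\qquad\text{so}\quad|E\psi|\le M^2. \tag{9}$$

*Proof of Corollary 4.3.* For small $s$ we have $(v^T\psi)^*(s)\le y(s/2)$. Karamata's theorem then gives $\sup_vm_{q,s}(v^T\psi)\le(1+o(1))\ell(s)$. By (8), (9) and slow variation,

$$\limsup_{\epsilon\to0}\frac{\Gamma(\epsilon)}{\epsilon\,\ell(\epsilon)}\le1+\frac{\eta^{1/q}}A.$$

For the reverse inequality, let $Y=v^T\psi$ and $t\ge0$ satisfy $P(Y\ge t)\ge\epsilon/\eta$. Take $h=\epsilon1_{\{Y\ge t\}}/P(Y\ge t)$, so that $h\le\eta$. Then (7) gives $N_\epsilon(Y)\ge\epsilon t/(1+\eta)-2\epsilon M^2$. Hence

$$\Gamma(\epsilon)\ge\frac{\epsilon\,y(\epsilon/\eta)}{1+\eta}-2\epsilon M^2.$$

Let $\epsilon\to0$, then $\eta\to0$, and apply Theorem 4.2(b). All these bounds have the stated uniformity. $\square$

*Proof of Proposition 4.4.* At each point, $d_n\to f$ in probability. So $\|d_n-f\|_1=2\sum(f-d_n)_+\to0$ in probability, by dominated convergence. Theorem 4.2(a) gives $\hat\theta_n=\beta(d_n)+o_P(|\beta(d_n)|)$.

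Next,

$$\beta(d_n)-\beta(g_n)=A^{-1}\sum\psi f^{1-A}(d_n^A-g_n^A).$$

The bound $|d_n^A-g_n^A|\le g_n^{A-1}|d_n-g_n|$ shows that $|d_n^A-g_n^A|$ has sampling mean at most $g_n^{A-1/2}n^{-1/2}$. Use $g_n\le1$ if $A\ge1/2$, and $g_n\ge f/2$ otherwise. The summability assumption then gives $\beta(d_n)-\beta(g_n)=O_P(n^{-1/2})$. $\square$

### A.3. Results of Section 5

*Proof of Theorem 5.1.* All constants here depend only on $H$ and $\lambda$. Jensen's inequality gives $\Lambda\ge0$. Hence $E(f_\theta/f)^2\le2$ for $|\theta|\le1/(2H)$. By the Cauchy–Schwarz inequality, each moment of $v^Tu$ under $f_\theta$ is bounded on this ball. The directional derivatives of $\Lambda$ up to order three are cumulants, so they are bounded too.

With $\bar u=u-\nabla\Lambda(\theta)$,

$$\nabla a_\theta=f_\theta^B\,\bar u,\qquad\nabla^2a_\theta=f_\theta^B\{B\bar u\bar u^T-\nabla^2\Lambda(\theta)\}.$$

Because $Bq=1$, the $L^q(\mu)$ norms of the directional derivatives are moments under $f_\theta$. This proves (R1).

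We have $D=(1-e^{-\Xi})/(AB)$, where $\Xi(\theta)=B\Lambda(\theta)-\Lambda(B\theta)$. Thus $D(0)=0$, $\nabla D(0)=0$ and $\nabla^2D(0)=I_p$, and the third directional derivatives of $D$ are bounded. So (R2) holds on a ball of fixed radius $\rho$.

By convexity of $\Lambda$, the function $\Xi$ is nondecreasing along rays from $0$. Hence $D$ is bounded below by a positive constant outside that ball. Since $\|a_\theta-a_0\|_q\le2/B$, (R3) follows. Finally, $(v^Tu)^*(s)\le H\log(2/s)$, which gives the bound on $b(\epsilon)$. $\square$

*Proof of Corollary 5.2.* We apply Theorem 5.1 and Corollary 4.3. In (a), every $v^Tu$ is standard normal, so $y(s)\sim\sqrt{2\log(1/s)}$.

In (b), after a rotation, $v^Tu=\sum_ic_i(Z_i^2-1)+\sum_id_iZ_i$. Here the $Z_i$ are independent standard normal variables and $2\sum c_i^2+\sum d_i^2=1$. For $|t|<1/\sqrt2$,

$$\log Ee^{t\,v^Tu}=\sum_i\Big\{-tc_i-\tfrac12\log(1-2tc_i)+\frac{t^2d_i^2}{2(1-2tc_i)}\Big\}\le\frac{t^2}{2(1-\sqrt2|t|)}.$$

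So $H$ can be taken to be an absolute constant. Markov's inequality gives $y(s)\le(\sqrt2+o(1))\log(1/s)$, uniformly in the dimension. The projection $(Z_1^2-1)/\sqrt2$ gives the matching lower bound.

In (c), let $m$ be the true mean, so that $u=(X-m)/\sqrt m$. The upper $s$-quantile of $X$ is asymptotic to $\log(1/s)/\log\log(1/s)$. The mean of $f_\theta$ is $me^{\theta/\sqrt m}=m+\sqrt m\,\theta+O(\theta^2)$, and the claim follows. $\square$

### A.4. Proof of Theorem 6.1

*Part* (a). Put $\kappa=k^B/B$, so that $a_\theta=\kappa(y-x^T\theta)$. In both cases $\kappa$ is twice continuously differentiable, and $\kappa$, $\kappa'$ and $\kappa''$ are bounded and lie in $L^q(\mathbb R)$. For $k_4$ this uses $B>\alpha\ge1/2$. With $Z$ standard normal,

$$\|v^T\nabla a_\theta\|_q=\|Z\|_q\|\kappa'\|_q,\qquad\|v^T(\nabla a_\theta-\nabla a_0)\|_q\le\|Z\|_{2q}^2\|\kappa''\|_q\,|\theta|.$$

This gives (R1).

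Next, $D(\theta)=E\,d(x^T\theta)$, where

$$d(s)=A^{-1}\int k^A(y)\{\kappa(y)-\kappa(y-s)\}\,dy.$$

The function $d$ is a divergence between $k$ and its translate, so it is positive for $s\ne0$. It has a positive limit at infinity. Its third derivative is bounded, because $(k^A)'$ is integrable and $\kappa''$ is bounded. Also $d(0)=d'(0)=0$ and $d''(0)=j:=\int(k')^2k^{\alpha-1}>0$. It follows that $d(s)\asymp\min(s^2,1)$, and therefore

$$D(\theta)\asymp\min(|\theta|^2,1),\qquad|\nabla D(\theta)-j\theta|\le C|\theta|^2.$$

Together with $\|a_\theta-a_0\|_q\le2\|\kappa\|_q$, this proves (R2) and (R3), with constants free of $p$.

Each $v^T\psi$ is distributed as $ZW$, where $W=-j^{-1}k'(y)k^{\alpha-1}(y)$ is independent of $Z$ and $\operatorname{ess\,sup}|W|=\gamma$. The upper $s$-quantile of $ZW$ is thus asymptotic to $\gamma\sqrt{2\log(1/s)}$. Corollary 4.3 proves (a).

*Part* (b). For $k=\phi$ and $-1<\lambda<0$, the verification of (R1)–(R3) is unchanged. Now $v^T\psi$ is a product of two independent standard normal variables, whose upper $s$-quantile is asymptotic to $\log(1/s)$. Hence $b(\epsilon)\sim\epsilon L$.

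For the lower bounds, put $w_\theta=\{(f_\theta/f)^B-1\}/B$. Interpret $w_\theta$ as a logarithm when $B=0$, and $K$ likewise when $A=0$. We claim that in all the stated cases, for $\theta$ in a ball of fixed radius,

$$E|w_\theta-\theta^Tu|\le C|\theta|^2,\qquad 0\le D(\theta)\le C|\theta|^2. \tag{10}$$

For $k=\phi$, we have $f_\theta/f=\exp(tZy-t^2Z^2/2)$ with $t=|\theta|$ and $Z=x^T\theta/|\theta|$. The second derivative of $w_\theta$ in $t$ has an integrable envelope for small $t$. Taylor's formula gives the first bound.

For $k=k_4$ and $0<B<1$, apply the inequality $|r^{2B}-1-2B(r-1)|\le C(r-1)^2$, valid for $r\ge0$, to $r=\sqrt{f_\theta/f}$. This gives

$$E|w_\theta-\theta^Tu|\le C\big\|\sqrt{f_\theta}-\sqrt f\big\|_2^2+\big\|2(\sqrt{f_\theta}-\sqrt f)-\theta^Tu\sqrt f\big\|_2 .$$

Both terms are $O(|\theta|^2)$, because $\sqrt{k_4}$ has two weak derivatives in $L^2$.

The second bound in (10) follows from $D(\theta)=-Ew_\theta/A$ and $Eu=0$ when $A\ne0$. For normal errors and $A=0$, we have $D(\theta)=|\theta|^2/2$.

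Let $W_\epsilon$ be the event of probability $\epsilon$ on which the first coordinate $u_1$ is largest. Take $\delta=1_{W_\epsilon}-\epsilon$ and $g=f(1+\delta)$, and put

$$z=E[K(\delta)u]=\{K(1-\epsilon)-K(-\epsilon)\}\,E[u1_{W_\epsilon}].$$

Then $K(\delta)$ is bounded and $|z|\le C\sqrt\epsilon$. By (3) and (10), on a fixed ball,

$$|Q(g,\theta)-Q(g,0)+\theta^Tz|\le C_1|\theta|^2.$$

At $\theta=z/(2C_1)$, the difference $Q(g,\theta)-Q(g,0)$ is at most $-|z|^2/(4C_1)$. It is larger than this whenever $|\theta|\le|z|/(8C_1)$. Hence

$$b(\epsilon)\ge|z|/(8C_1)\ge c\,E[u_11_{W_\epsilon}].$$

For normal errors the right side is of order $\epsilon L$. For $k_4$ we have $u_1=8x_1y/(1-y^2)$, so $P(u_1>t)\ge ct^{-5}$ for large $t$. The right side is then at least $c\,\epsilon^{4/5}$.

*Part* (c). For $A,B>0$, the integrand of $S(g,f)$ is at most $C(g^{(1+\alpha)/2}-f^{(1+\alpha)/2})^2$. Indeed, the ratio of the two is a continuous function of $g/f$ with finite limits at $0$, $1$ and $\infty$. Since $k^{(1+\alpha)/2}$ has a derivative in $L^2$, it follows that $D(\theta)\le C|\theta|^2$.

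Fix $t>0$, and let $\theta_t=(t,0,\dots,0)$. Let $h$ be the uniform $\mu$-density on

$$\{(x,y):\ |x-(r,0,\dots,0)|\le1,\ |y-tx_1|\le1/2\}.$$

For $g=(1-\epsilon)f+\epsilon h$,

$$Q(g,\theta)=\text{constant}+(1-\epsilon)D(\theta)-\epsilon\int a_\theta h .$$

We have $\int a_{\theta_t}h\ge c_0:=k^\alpha(1/2)/\alpha$. As $r\to\infty$, the residuals on the support of $h$ tend to infinity uniformly over $|\theta|\le t/2$. So for large $r$, we have $\int a_\theta h\le c_0/2$ on that ball. If $Ct^2<\epsilon c_0/2$, then $\theta_t$ is strictly better than every point of the ball. Taking $t$ to be a small multiple of $\sqrt\epsilon$ proves (c). $\square$

### A.5. Proof of Theorem 6.2

Let $r$ denote the claimed rate, and put $w_\theta=f^{A-1}(a_\theta-a_0)$. By (3), for $g=f(1+\delta)$,

$$Q(g,0)-Q(g,\theta)=E[K(\delta)w_\theta]-D(\theta). \tag{11}$$

As in A.4, $D(\theta)\asymp\min(\theta^2,1)$, because $Ex^2<\infty$.

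*Upper bound.* If $|\theta x|\le1$, the mean value theorem and $\alpha>0$ give

$$|w_\theta|\le C|\theta x|\,(1+|y|)\,e^{B|y|}\phi^\alpha(y)\le C|\theta x|.$$

On the complementary event,

$$E\big[|w_\theta|^q1_{\{|\theta x|>1\}}\big]\le(2\|\kappa\|_q)^q\,\nu(|\theta x|>1).$$

The functional $N_\epsilon$ is subadditive, and $\epsilon\,m_{q,\epsilon}(Y)\le\epsilon^A\|Y\|_q$. For $|\theta|\le1$, Lemma 4.1 therefore gives

$$N_\epsilon(w_\theta)\le C\epsilon\,m_{q,\epsilon}\big(\min(|\theta x|,1)\big)+C\epsilon^A|\theta|^{\tau/q}.$$

We claim that for some $s\in(0,2)$,

$$N_\epsilon(w_\theta)\le Cr^2\big\{|\theta|/r+(|\theta|/r)^s\big\},\qquad|\theta|\le1. \tag{12}$$

If $q>\tau$, then $E\min(|\theta x|,1)^q\le C|\theta|^\tau$ and $\epsilon^A=r^{2-\tau/q}$. So (12) holds with $s=\tau/q$.

If $q<\tau$, then $\epsilon\,m_{q,\epsilon}(\theta x)\le C|\theta|r$. It remains to find $s\le\tau/q$ with $s<2$ and $\epsilon^A\le r^{2-s}$. When $\tau/q<2$, take $s=\tau/q$; the required inequality between exponents reduces to $(\tau-2)(\tau-q)\ge0$. When $\tau/q\ge2$, take $s$ close enough to $2$. This proves (12).

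For $|\theta|>1$ and small $\epsilon$, we have $N_\epsilon(w_\theta)\le C\epsilon^A<D(\theta)$. By continuity, minimizers exist and lie in $[-1,1]$. Each satisfies $D(\hat\theta)\le N_\epsilon(w_{\hat\theta})$, so (12) gives $|\hat\theta|\le Cr$.

*Lower bound.* Fix $H$ so large that $\nu(t<|x|\le Ht)\asymp t^{-\tau}$ for $t\ge1$. Let

$$W=\{t<|x|\le Ht,\ 2\le y\operatorname{sign}(x)\le3\},\qquad\delta=\epsilon1_W/P(W)-\epsilon .$$

Then $P(W)\asymp t^{-\tau}$. If $0<\theta\le1/(Ht)$, then $w_\theta\ge c\,\theta t$ on $W$. Also $K(-\epsilon)Ew_\theta\ge0$, because $Ew_\theta=-AD(\theta)$. Hence (7) gives

$$E[K(\delta)w_\theta]\ge c\,\theta t\,\min(\epsilon,\ \epsilon^At^{-\tau/q}).$$

Put $\theta=\xi r$, with $\xi\in(0,1)$ fixed, and let $\epsilon$ be small.

- If $q<\tau$, take $t=\epsilon^{-1/\tau}$. This is allowed because $rt\to0$. The right side is $c\,\xi r^2$.
- If $q>\tau$, take $t=1/(H\theta)$. Since $r^\tau\le\epsilon$, the right side is at least $c\,\xi^{\tau/q}r^2$.

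In both cases $D(\theta)\le C\xi^2r^2$. So for small $\xi$, the quantity (11) is at least $c'r^2$. Every minimizer for this $g$ then has $N_\epsilon(w_{\hat\theta})\ge c'r^2$, and (12) gives $|\hat\theta|\ge c''r$. $\square$

### A.6. Results of Section 7

*Proof of Theorem 7.2.* (a) Let $g=f(1+\delta)$ with $E\delta=0$ and $|\delta|\le\eta$, where $\eta$ is small. Theorem 4.2(a) gives $|\hat\theta-\beta(g)|\le C\eta^A|\beta(g)|$. Moreover, $|K(\delta)-\delta|\le2\eta|\delta|$ and $E[\delta\psi]=E[\delta\,\mathrm{IF}]$. By (9), $|v^T\psi|\le|v^T\mathrm{IF}|+M^2$. So Definition 7.1 holds with $\omega(\eta)=C'\eta^A$ for small $\eta$, and $\omega(\eta)=\infty$ otherwise.

(b) We may assume $E|\mathrm{IF}|>0$. Put $s=\epsilon/\eta$ and

$$m=s^{-1}\sup\big\{E[\chi\,v^T\mathrm{IF}]:\ |v|=1,\ 0\le\chi\le1,\ E\chi\le s\big\}.$$

For any such $\chi$, splitting according to the sign of $v^T\mathrm{IF}$ gives $E[\chi|v^T\mathrm{IF}|]\le2sm$ for all $v$. The choice $\chi\equiv s$ gives $E|v^T\mathrm{IF}|\le2m$.

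Take $\delta=\eta(\chi-E\chi)$. Then $f(1+\delta)$ is an $\epsilon$-contaminated density, and $|\delta|\le\min(\eta,\ \eta\chi+\epsilon)$. Hence $E[|\delta|(1+|v^T\mathrm{IF}|)]\le\epsilon(2+4m)$. Taking the supremum over $\chi$ in Definition 7.1 yields

$$b(\epsilon)\ge\epsilon m-\omega(\eta)\,\epsilon\,(2+4m). \tag{13}$$

It remains to bound $m$ from below. We average over directions, in the spirit of results on super-Gaussian marginals [13]. For each $v$ we have $P(v^T\mathrm{IF}>m)\le s$, since otherwise a multiple of the indicator of this event would contradict the definition of $m$. Therefore $E(v^T\mathrm{IF}-m)_+\le sm$.

Average this inequality over a uniform unit vector $V$. Rotation invariance and Jensen's inequality give

$$E\big(V_1\,E|\mathrm{IF}|-m\big)_+\le sm .$$

By Markov's inequality, the event $V_1E|\mathrm{IF}|\ge(1+\eta)m$ has probability at most $s/\eta=\epsilon/\eta^2$. Hence $(1+\eta)m\ge z_p(\epsilon/\eta^2)\,E|\mathrm{IF}|$. Substituting in (13) completes the proof. $\square$

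*Proof of Corollary 7.3.* For fixed $s$, the quantity $\sqrt p\,z_p(s)$ converges to the upper $s$-quantile of the standard normal law. That quantile is asymptotic to $\sqrt{2\log(1/s)}$. In Theorem 7.2(b), let $p\to\infty$, then $\epsilon\to0$, then $\eta\to0$. This gives

$$R\ge\liminf_{p\to\infty}E|\mathrm{IF}|/\sqrt p .$$

Taking traces in $E[\mathrm{IF}\,u^T]=I_p$ gives $p\le E[|\mathrm{IF}|\,|u|]$.

In (a), $E(|u|-\sqrt p)^2\le E(|u|^2-p)^2/p=2$. Hence $p\le\sqrt p\,E|\mathrm{IF}|+\sqrt{2C_0p}$, and $R\ge1$.

In (b), Hölder's inequality gives

$$p^2\le E|\mathrm{IF}|\,\big(E|\mathrm{IF}|^2\big)^{1/2}\big(E|u|^4\big)^{1/2}.$$

Since $E|u|^4=3p(p+2)\le9p^2$, we obtain $E|\mathrm{IF}|\ge\sqrt p/(3\sqrt{C_0})$.

Finally, the minimum divergence functionals named in the corollary are uniformly locally linear, by Theorem 7.2(a) and the dimension-free verification of (R1)–(R3) in A.3 and A.4. Their influence functions are $x$ in (a) and $(1+\alpha)^{3/2}xye^{-\alpha y^2/2}$ in (b), and these satisfy the two moment hypotheses. Their biases are given by Corollary 5.2(a) and Theorem 6.1(a). $\square$
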